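# The convergence radius of the projected Rayleigh quotient iteration and its optimality

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Projected Rayleigh Quotient Iteration (PRQI) of Friess, Gilbert and Scheichl gives the Rayleigh quotient shift $\mu$ an imaginary part computed from the residual $r$. In experiments it tolerates worse initial vectors than classic Rayleigh Quotient Iteration (RQI), although its convergence theorem demands better ones. We determine the worst-case admissible initial angle over Hermitian matrices whose unwanted eigenvalues lie at distances between $\delta$ and $1$ from the target. For the cubically convergent version of PRQI this angle is asymptotic to $\sqrt3\,(\delta/2)^{1/3}$ as $\delta\to0$, whereas for RQI it is of order $\delta^{1/2}$. For an imaginary part $\|r\|^{1+q}$ with $0<q\le1$, it is of order $\delta^{\alpha(q)}$, where $\alpha$ is an explicit piecewise rational function with infinitely many pieces. No shift of the form $\mu+g(\|r\|)$ with the same local order $2+q$ has a better exponent. For shifts of order $2+q$ that depend on a fixed number of moments $x^*A^px$ and stay within $O(\|r\|)$ of $\mu$, the best exponent is $q/(2+q)$. PRQI attains it precisely when $q\ge1/2$, and a variant with one extra matrix–vector product attains it for all $0<q\le1$.

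## 1 Introduction

Let $A$ be Hermitian, and let the unit vector $x^{(0)}$ approximate the eigenvector $v_1$ of a simple eigenvalue $\lambda_1$. Shifted inverse iteration computes

$$x^{(k+1)}=\frac{(A-s_kI)^{-1}x^{(k)}}{\|(A-s_kI)^{-1}x^{(k)}\|}.\tag{1.1}$$

Classic RQI takes $s_k$ to be the Rayleigh quotient $\mu_k$ of $x^{(k)}$. It is locally cubic, but if $\lambda_1$ has close neighbours, an accurate initial vector can still lead to the wrong eigenpair. As a remedy, Friess, Gilbert and Scheichl [5] introduced PRQI, which in its simplified form uses

$$s_k=\mu_k-i\gamma_k,\qquad \gamma_k=\rho_k^{1+q},\qquad \rho_k=\|(A-\mu_kI)x^{(k)}\|.\tag{1.2}$$

They consider $q=0$ and $q=1$. We allow all $q\in[0,1]$.

Suppose that

$$\delta\le|\lambda_j-\lambda_1|\le1\qquad\text{for all } j\ge2.\tag{1.3}$$

Theorem 3.2 of [5] gives convergence of order $2+q$ from initial angles of order $\delta^{1/(1+q)}$. This is no better than the classical guarantee $\delta^{1/2}$ for RQI, and [5] leaves open how to prove that PRQI accepts less accurate initial vectors.

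In this paper, we establish how far that theorem can be improved, and how much could be gained by changing the shift. Let $R(\delta)$ be the threshold for the tangent of the initial angle below which convergence to $v_1$ is guaranteed for all matrices satisfying (1.3). As $\delta\to0$, we obtain the following.

| Method | Order | Previous guarantee | $R(\delta)$ |
|---|---|---|---|
| Classic RQI | $3$ | $c\,\delta^{1/2}$ | $\asymp\delta^{1/2}$ |
| PRQI, $q=1$ | $3$ | $c\,\delta^{1/2}$ | $\sim\sqrt3\,(\delta/2)^{1/3}$ |
| PRQI, $0<q<1$ | $2+q$ | not treated | $\asymp\delta^{\alpha(q)}$ |
| PRQI, $q=0$ | $2$ | $c\,\delta$ | between $\sqrt{1/2}$ and $\sqrt{6/7}$ |

The exponent $\alpha(q)$ is defined in (3.2). It equals $q/(2+q)$ for $q\ge1/2$ and is strictly larger for $0<q<1/2$. In the latter range, the worst examples pass the error along a chain of eigenvalues and amplify it at each step.

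The counterexamples extend well beyond PRQI. The exponent $\alpha(q)$ is optimal among all shifts $\mu+g(\rho)$ of order $2+q$, without any regularity assumption on $g$. More generally, no shift that is a function of a fixed number of moments of the current iterate can have both an order above two and a gap-independent radius. If such a shift is cubic and stays within $O(\rho)$ of $\mu$, its radius is $O(\delta^{1/3})$. These statements concern the iteration (1.1) in exact arithmetic, with a deterministic shift rule that has no memory.

The convergence theory of RQI is presented by Parlett [8]. Its basins of attraction were studied by Batterson and Smillie [3] and by Pantazis and Szyld [7], and Beattie and Fox [4] use information about the spectrum to control its limit. Absil, Sepulchre, Van Dooren and Mahony [1] give heuristics that improve the global behaviour of cubically convergent subspace iterations. Our restrictions do not apply to those modified methods, which are not of the form (1.1). Leite, Saldanha and Tomei [6] prove a different obstruction for general shift strategies, concerning continuity and deflation in the QR algorithm. Two of our tools are standard: tracking the spectral weights of the iterate (see, e.g., [2]) and constructing inputs that an algorithm cannot distinguish [9]. We know of no earlier sharp radius for PRQI, nor of an earlier trade-off between order and radius for shift rules.

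Section 2 collects elementary estimates and treats classic RQI. Section 3 contains the main theorems, all for $q>0$. Section 4 gives examples, including the case $q=0$.

## 2 Classic Rayleigh Quotient Iteration

We write $(\lambda_j,v_j)$ for the eigenpairs of $A$, with orthonormal $v_j$, and $\theta(x,v)$ for the angle between the lines spanned by $x$ and $v$. For a unit vector $x$ we put $\mu=x^*Ax$, $r=(A-\mu I)x$ and $\rho=\|r\|$. A prime marks a quantity after one step of (1.1).

If $\rho=0$, the iteration stays at $x$. If the shift is an eigenvalue, the step is defined as a limit of lines. It then returns the normalised projection of $x$ onto that eigenspace whenever this projection is non-zero.

**Definition 2.1.** The *convergence radius* $R(\delta)$ of a shift rule is the supremum of all $t\ge0$ with the following property. For every Hermitian matrix, of any size, and every target satisfying (1.3), the condition $\tan\theta(x^{(0)},v_1)<t$ implies $\theta(x^{(k)},v_1)\to0$.

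A rule has *order* $p$ at an eigenvector $v$ of a given matrix if, for some $C$, we have $\tan\theta(x',v)\le C\tan^p\theta(x,v)$ for all $x$ near $v$.

Let $(\lambda,v)$ be any simple eigenpair with $v^*x\ne0$. Then $x$ is a multiple of $v+e$ with $e\perp v$, and $t:=\|e\|=\tan\theta(x,v)$. We call $w_j=|v_j^*e|^2$ the *weight* of $\lambda_j\neq\lambda$ relative to $v$. A step with shift $s$ gives

$$w_j'=\frac{|s-\lambda|^2}{|s-\lambda_j|^2}\,w_j.\tag{2.1}$$

Unless stated otherwise, weights are relative to $v_1$. Their sum at step $k$ is $T_k=\tan^2\theta(x^{(k)},v_1)$.

The first inequality in the next lemma is well known; see [10].

**Lemma 2.2.** *We have*

$$|\mu-\lambda|\le t\rho,\qquad \rho\le\|(A-\lambda I)e\|\le(1+t^2)\rho.\tag{2.2}$$

*If $s$ is not one of the other eigenvalues, then*

$$\rho'\le|s-\lambda|\,(t+t').\tag{2.3}$$

*Proof.* Since $r\perp x$, we have $|\mu-\lambda|\cos\theta=|v^*r|\le\rho\sin\theta$. The rest of (2.2) follows from $\|(A-\lambda I)e\|^2=(1+t^2)(\rho^2+|\mu-\lambda|^2)$. Finally, $(sI-A)e'=(s-\lambda)e$, so $(A-\lambda I)e'=(s-\lambda)(e'-e)$. This gives (2.3). ∎

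Under (1.3) we have $\rho\le\min\{1,t\}$. The shift (1.2) therefore satisfies $|s-\lambda_1|\le t^2+t^{1+q}$, and it has order $2+q$ by (2.1).

We need two criteria for convergence to $v$. In both, $\Delta>0$ is a lower bound for the distance from $\lambda$ to the other eigenvalues.

**Lemma 2.3.** *Suppose that the rule satisfies $|s-\mu|\le G\rho$ whenever $\rho\le\Delta$. If some iterate has $t\le1/(2G+2)$ and $\rho\le\Delta/(3G+3)$, then the iteration converges to $v$.*

*Proof.* By (2.2), $|s-\lambda|\le(G+1)\rho\le\Delta/3$. Hence $t'\le t/2$ by (2.1) and $\rho'\le\rho$ by (2.3), so the argument repeats. ∎

**Lemma 2.4.** *Let $s_k=\mu_k-i\gamma_k$ with a bounded real sequence $(\gamma_k)$. If some iterate satisfies*

$$D:=\min\{1,2t\}\,\|(A-\lambda I)e\|<\Delta,$$

*then the iteration converges to $v$.*

*Proof.* We have $|\mu-\lambda|\le t\|(A-\lambda I)e\|/(1+t^2)\le D/2$. Each factor in (2.1) is thus at most

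$$\frac{D^2/4+\Gamma^2}{(\Delta-D/2)^2+\Gamma^2}<1,\qquad \Gamma=\sup_k|\gamma_k|.$$

All weights decrease, so the same bound holds at every later step. ∎

These lemmas recover the familiar square-root dependence for RQI.

**Proposition 2.5.** *For classic RQI and $0<\delta<1$, we have $\sqrt{\delta/2}\le R(\delta)\le\sqrt{\delta/(1-\delta)}$.*

*Proof.* Lemma 2.4 applies when $2t^2<\delta$. For the upper bound, take $A=\operatorname{diag}(0,\delta,1)$ and $x^{(0)}\propto(1,\sqrt a,\sqrt b)$ with $b=\delta/(1-\delta)$. Then $\mu_0=\delta$ for every $a>0$, so $x^{(1)}$ is the second eigenvector. Now let $a\to0$. ∎

## 3 Projected Rayleigh Quotient Iteration

We begin with an informal description of how PRQI fails. Let $\lambda_1=0$. An eigenvalue $d$ with small weight $B$ produces $\mu\approx Bd$ and $\rho^2\approx Bd^2$. If another eigenvalue lies at $\mu$, the step multiplies its weight by about $\mu^2/\gamma^2\approx B^{1+q}\mu^{-2q}$. The amplified eigenvalue can then steer the next shift onto a third one, still closer to the target, and so on. The gap limits how far this cascade can go.

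The most effective cascade is described by a linear recurrence. For $0<q\le1$, let

$$u_0=0,\qquad u_1=1,\qquad (1+q)u_{j+1}=(2-q)u_j-u_{j-1}.\tag{3.1}$$

The characteristic polynomial has discriminant $q^2-8q<0$, so the sequence eventually changes sign. Let $N\ge1$ be the first index with $u_{N+1}\le u_N$, and define

$$U=u_N,\qquad \alpha(q)=\frac{qU}{U+1+q}.\tag{3.2}$$

The cases $N=1$ and $N=2$ give

$$\alpha(q)=\frac q{2+q}\quad\Big(\tfrac12\le q\le1\Big),\qquad \alpha(q)=\frac{q(2-q)}{3+q+q^2}\quad\Big(\tfrac{3-\sqrt7}2\le q<\tfrac12\Big).$$

For $q<1/2$ we have $U>1$, and hence $\alpha(q)>q/(2+q)$. Each $u_j$ is a rational function of $q$ that tends to $j$ as $q\to0$. Thus $N\to\infty$, and $\alpha$ has infinitely many distinct rational pieces.

### 3.1 Convergence

The first lemma shows that every failure from a small angle contains a cascade. We translate $A$ so that $\lambda_1=0$, and we fix $\tau=10^{-3}$.

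**Lemma 3.1.** *Assume (1.3), and let $s_k=\mu_k-i\gamma_k$ with $0<\gamma_k\le\rho_k$ whenever $\rho_k>0$. Suppose that $B_0:=16T_0\le\tau$ and $T_k\not\to0$. Then there are steps $k_1<\dots<k_J$, with $J\ge1$, for which the numbers $B_j=T_{k_j+1}$ and $d_j=|\mu_{k_j}|$ satisfy*

$$B_0<\dots<B_{J-1}\le\tau<B_J,$$

$$d_j>\delta/2,\qquad d_j^2\le B_{j-1}\rho_{k_j}^2,\qquad B_j\le B_0\,d_j^2/\gamma_{k_j}^2\qquad(1\le j\le J),\tag{3.3}$$

$$d_{j+1}\le3B_jd_j\qquad(1\le j<J).\tag{3.4}$$

*Proof.* Let $K\le\infty$ be the first index with $T_K>\tau$. For $k<K$ we have $\rho_k>0$, since otherwise $x^{(k)}$ would be the target. For $k+1<K$, Lemma 2.2 gives

$$|s_{k+1}|\le\sqrt{1+\tau}\,\rho_{k+1}\le2\sqrt{\tau(1+\tau)}\,|s_k|\le|s_k|/15.\tag{3.5}$$

If $K=\infty$, then $s_k\to0$, and (2.1) gives $T_k\to0$. Hence $K$ is finite.

Fix $k<K$. Call an unwanted eigenvalue $\lambda$ *inner* if $|\lambda|<|s_k|/2$, *outer* if $|\lambda|\ge3|s_k|$, and *middle* otherwise. By (3.5), the steps before step $k$ multiply the weight of an inner or middle eigenvalue by at most

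$$\prod_{l\ge1}(1-3\cdot15^{-l})^{-2}\le(14/11)^2<2.$$

Step $k$ multiplies inner weights by at most $4$, outer weights by at most $1/4$, and every weight by at most $|s_k|^2/\gamma_k^2$. After step $k$, the total inner, outer and middle weights are therefore at most

$$\frac{B_0}2,\qquad\frac{T_k}4,\qquad\frac{B_0}8\Big(1+\frac{\mu_k^2}{\gamma_k^2}\Big),\tag{3.6}$$

respectively.

Let $k_1<\dots<k_J=K-1$ be all the indices $k<K$ with $T_{k+1}>\max\{B_0,T_0,\dots,T_k\}$. Then $T_k\le B_{j-1}$ for $k\le k_j$, so (2.2) gives the second inequality in (3.3). The first holds because no weight grows when $|\mu_k|\le\delta/2$.

The first two bounds in (3.6) show that

$$\text{the total middle weight after step }k_j\text{ is at least }B_j/4.\tag{3.7}$$

The third bound then gives $2B_j\le B_0(1+d_j^2/\gamma_{k_j}^2)$. As $B_j>B_0$, this implies the last inequality in (3.3). It also implies $\gamma_{k_j}<d_j$, and so $|s_{k_j}|\le\sqrt2\,d_j$.

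Finally, (2.2), (2.3) and (3.5) give

$$d_{j+1}\le\sqrt{B_j}\,\rho_{k_{j+1}}\le2B_j|s_{k_{j+1}-1}|\le2B_j|s_{k_j}|\le3B_jd_j.\qquad∎$$

**Theorem 3.2.** *For each $0<q\le1$ there is $c_q>0$ with the following property. Assume (1.3), and let $s_k=\mu_k-i\gamma_k$ with $\frac12\rho_k^{1+q}\le\gamma_k\le\rho_k$. If*

$$\tan\theta(x^{(0)},v_1)<c_q\,\delta^{\alpha(q)},$$

*then the iteration converges to $v_1$. In particular, PRQI has $R(\delta)\ge c_q\delta^{\alpha(q)}$.*

*Proof.* We write $C$ for constants that depend only on $q$. Suppose that the iteration fails and that $B_0=16T_0\le\tau$. By (3.3), we have $B_j\le4B_0B_{j-1}^{1+q}d_j^{-2q}$. Put $b_j=-\ln B_j$ and $h_j=\ln(4B_0d_j^{-2q})$. The last inequality and (3.4) become

$$h_j\ge(1+q)b_{j-1}-b_j,\qquad h_{j+1}\ge h_j+2qb_j-C.\tag{3.8}$$

We claim that

$$u_jh_j\ge(1+q)b_0-(u_j-u_{j-1})b_j-C\qquad(1\le j\le\min\{J,N\}).\tag{3.9}$$

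For $j=1$ this is the first inequality in (3.8). Suppose that (3.9) holds for some $j<J$. The second inequality in (3.8) and the recurrence (3.1) give

$$u_jh_{j+1}\ge(1+q)b_0-(1+q)(u_{j+1}-u_j)b_j-C.\tag{3.10}$$

If $j<N$, then $u_{j+1}-u_j>0$. Adding this multiple of the inequality $h_{j+1}\ge(1+q)b_j-b_{j+1}$ to (3.10) proves (3.9) for $j+1$. There are at most $N$ induction steps, so the constant depends only on $q$.

If $J\le N$, we use (3.9) with $j=J$, together with $b_J<\ln(1/\tau)$ and $1\le u_J\le U$. If $J>N$, we use (3.10) with $j=N$, together with $b_N>0$ and $u_{N+1}\le u_N$. In both cases there is an index $j$ with

$$h_j\ge(1+q)b_0/U-C.$$

On the other hand, $d_j>\delta/2$ gives $h_j\le2q\ln(1/\delta)-b_0+C$. Hence $b_0\le2\alpha(q)\ln(1/\delta)+C$. Every failure therefore has $T_0\ge c_q^2\delta^{2\alpha(q)}$, for a suitable $c_q\le\sqrt\tau/4$. ∎

### 3.2 Optimality among residual rules

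A *residual rule* has the form $s=\mu+g(\rho)$, where $g:(0,\infty)\to\mathbb C$ is arbitrary. Since $g$ may be discontinuous, an approximate cascade would not determine the shifts. We instead prescribe the residual norms exactly and obtain the matrix from a fixed point argument.

**Theorem 3.3.** *Let $0<q\le1$. Suppose that a residual rule has order $2+q$ at the first eigenvector of $\operatorname{diag}(0,1)$. Then*

$$R(\delta)=O(\delta^{\alpha(q)})\qquad\text{as }\delta\to0.$$

*The counterexamples can be taken to be real diagonal matrices of size $N+2$.*

*Proof.* For $\operatorname{diag}(0,1)$ and $x=(\cos\theta,\sin\theta)$, we have $\mu=\sin^2\theta$, $\rho=\sin\theta\cos\theta$ and $t'=t|s|/|1-s|$. The hypothesis gives $s=O(t^{1+q})$. Hence there is $G>0$ with $|g(\rho)|\le G\rho^{1+q}$ for all small $\rho$.

*The scales.* Put $\varepsilon=(3\delta)^{2\alpha(q)}$, and let $B_k=\varepsilon^{u_{N-k}/U}$ for $0\le k\le N$. Define

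$$d_N=3\delta,\qquad d_k=d_{k+1}/B_k,\qquad \bar\rho_k=\sqrt{B_k}\,d_k\qquad(0\le k<N).$$

Then $B_0=\varepsilon$ and $B_N=1$. As $\delta\to0$, we have $B_k=o(B_{k+1})$ and $d_{k+1}=o(d_k)$. Moreover,

$$\frac{d_{k+1}^2}{\bar\rho_k^{\,2+2q}}=B_k^{1+q}d_{k+1}^{-2q}=\frac{B_{k+1}}\varepsilon\qquad(0\le k<N).\tag{3.11}$$

For $k=N-1$, the second equality is (3.2). It passes from $k$ to $k-1$ because $B_{k-1}^{1+q}B_k^{q-2}B_{k+1}=1$ by (3.1). Taking $k=0$ gives $d_0^{2q}=\varepsilon^{1-q}B_0/B_1\to0$.

*A family of matrices and shifts.* Take parameters $(\xi_1,\dots,\xi_N,\zeta_0,\dots,\zeta_{N-1})\in[-1,1]^{2N}$, and set $\xi_0=0$. All the estimates below are uniform on this cube. Let

$$z_k=d_k\exp\xi_k,\qquad A=\operatorname{diag}(0,z_0,\dots,z_N).$$

For small $\delta$, the target $0$ satisfies (1.3). For $k<N$, prescribe the shifts

$$s_k=\bar\mu_k+g(\bar\rho_k),\qquad \bar\mu_k=z_{k+1}-2G\bar\rho_k^{\,1+q}.$$

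Then $|s_k-z_{k+1}|$ lies between $G\bar\rho_k^{\,1+q}$ and $3G\bar\rho_k^{\,1+q}$. By (3.11), this is $o(d_{k+1})$. Consequently, the factors $f_{kj}=|s_k|^2/|s_k-z_j|^2$ satisfy

$$f_{kj}\asymp\frac{d_{k+1}^2}{d_j^2}\quad(j\le k),\qquad f_{k,k+1}\asymp\frac{B_{k+1}}\varepsilon,\qquad f_{kj}\to1\quad(j>k+1).\tag{3.12}$$

Set $W_j=B_j\exp\zeta_j$ for $j<N$, and $W_N=100$. Choose $x^{(0)}$ with positive entries so that $z_j$ has weight $W_j/\prod_{k<j}f_{kj}$. By (3.12), all these weights are $O(\varepsilon)$. Hence $\tan\theta(x^{(0)},v_1)=O(\delta^{\alpha(q)})$.

Now apply the prescribed shifts. After $k\le N$ steps, the weight $w_j$ of $z_j$ satisfies

$$w_j=O(B_jd_k^2/d_j^2)\quad(j<k),\qquad w_k=W_k,\qquad w_j=O(\varepsilon)\quad(j>k).$$

It follows that

$$\sum_{j\ne k}w_jz_j^p=o(B_kd_k^p)\qquad(p=1,2).\tag{3.13}$$

For $k<N$ we also have $T_k\to0$, so $\mu_k\sim W_kz_k$ and $\rho_k^2\sim W_kz_k^2$.

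*Matching the rule.* For $0\le k<N$, these asymptotics give

$$\ln\frac{\mu_k}{\bar\mu_k}=\zeta_k+\xi_k-\xi_{k+1}+o(1),\qquad \ln\frac{\rho_k^2}{\bar\rho_k^{\,2}}=\zeta_k+2\xi_k+o(1).$$

Write the $2N$ right-hand sides as $Ly+E(y)$, where $y$ is the parameter vector. The linear map $L$ does not depend on $\delta$. It is invertible, because its values determine $\zeta_0,\xi_1,\zeta_1,\dots,\xi_N$ in turn. The remainder $E$ is uniformly $o(1)$. It is also continuous in $y$, because $g$ is evaluated only at the numbers $\bar\rho_k$, which do not depend on $y$.

For small $\delta$, the map $-L^{-1}E$ sends the cube into itself, and Brouwer's theorem provides a fixed point. At this point, $\mu_k=\bar\mu_k$ and $\rho_k=\bar\rho_k$ for all $k<N$. By induction on $k$, the prescribed shifts are exactly those chosen by the rule.

*Failure.* Measure $x^{(N)}$ relative to the eigenvector of $z_N$. By (3.13), we have $t=\frac1{10}+o(1)$ and $\rho_N\le(\frac1{10}+o(1))z_N$. The distance from $z_N$ to the other eigenvalues is $z_N$, and $|g(\rho)|\le\rho$ for $\rho\le z_N$ when $\delta$ is small. Lemma 2.3, applied with constant $1$, shows that the iteration converges to this unwanted eigenvector. ∎

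**Corollary 3.4.** *For $0<q\le1$, PRQI has $R(\delta)\asymp\delta^{\alpha(q)}$ as $\delta\to0$.*

### 3.3 The constant in the cubic case

For the squared residual norm, the first step decides the outcome near the threshold. This allows us to find the leading constant.

**Theorem 3.5.** *For PRQI with $\gamma_k=\rho_k^2$,*

$$R(\delta)=(1+o(1))\,\sqrt3\,(\delta/2)^{1/3}\qquad\text{as }\delta\to0.$$

*Proof.* Fix $\kappa>0$, and define $E$ by $4E^3/27=\kappa\delta^2$. We show that, for small $\delta$, the bound $T_0\le E$ ensures convergence if $\kappa<1$ and does not if $\kappa>1$.

Let $\kappa<1$, $\lambda_1=0$ and $0<T_0\le E$. We omit the index $0$ from $s$, $\mu$ and $\rho$. Let $a$ be the total weight of the unwanted eigenvalues with $|\lambda_j|\le2|s|$, and let $b=T_0-a$. We have

$$\mu=\sum_{j\ge2}w_j(\lambda_j-\mu),\qquad\sum_{j\ge2}w_j(\lambda_j-\mu)^2\le(1+E)\rho^2.$$

The Cauchy–Schwarz inequality gives $|\mu|\le3a|s|+\sqrt{b(1+E)}\,\rho$. Since $|s|\le|\mu|+\rho^2$, we obtain

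$$|s|\le(1+O(E))\,\rho\,(\sqrt b+\rho).$$

For real $\lambda$, taking the imaginary part of $(s-\lambda)\bar s$ shows that $|\lambda|/|s-\lambda|\le|s|/\rho^2$. If $|\lambda|>2|s|$, the same ratio is at most $2$. By (2.1),

$$\|Ae'\|^2\le\frac{a|s|^4}{\rho^4}+4b|s|^2\le(1+O(E))\Big[a(\sqrt b+\rho)^4+4b\rho^2(\sqrt b+\rho)^2\Big].\tag{3.14}$$

If $\rho\le E^{3/4}$, the right-hand side is $ab^2+o(E^3)$. Since $a+b\le E$, this is at most $4E^3/27+o(E^3)=(\kappa+o(1))\delta^2$.

If $\rho>E^{3/4}$, then $\rho\le\sqrt E$ and (3.14) give $\|Ae'\|=O(\delta)$. In addition, (2.1) and (2.2) give

$$T_1\le E(1+\mu^2/\rho^4)\le E(1+E/\rho^2)\le E+\sqrt E\to0.$$

In either case, Lemma 2.4 applies to $x^{(1)}$ once $\delta$ is small, uniformly in $A$ and $x^{(0)}$.

Now let $\kappa>1$. Take $a=E/3$, $b=2E/3$ and

$$A=\operatorname{diag}(0,\ \delta,\ \delta+\delta/b),\qquad x^{(0)}\propto(1,\sqrt a,\sqrt b).$$

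For small $\delta$ this matrix satisfies (1.3). We have $\mu_0=\delta$ and $\gamma_0=\rho_0^2\sim\delta^2/b$. Relative to the second eigenvector, the initial weights sum to $(1+b)/a$. Hence (2.1) gives

$$\|(A-\delta I)e'\|^2\le\gamma_0^2\,\frac{1+b}a\sim\frac{\delta^4}{ab^2}=\frac{\delta^2}\kappa.$$

By Lemma 2.4, the iteration converges to the second eigenvector. ∎

### 3.4 More general shift rules

One may hope to enlarge the radius by spending a few matrix–vector products on each shift. For fixed $m\ge2$, a *moment rule* has the form

$$s=S(x^*Ax,\ x^*A^2x,\ \dots,\ x^*A^mx),$$

where $S:\mathbb R^m\to\mathbb C$ is arbitrary. This covers every shift computed from the tridiagonal matrix of a fixed number of Lanczos steps started at $x$. We call the rule *local* if, for some $G$, it satisfies $|s-\mu|\le G\rho$ whenever $\rho\le1$. A similar condition defines the simple shift strategies of [6]. Both RQI and PRQI are local moment rules.

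**Theorem 3.6.** *Let $0<q\le1$ and $y_l=l/(2m)$. Suppose that a moment rule has order $2+q$ at the first eigenvector of $A_0=\operatorname{diag}(0,y_1,\dots,y_m)$. Then $R(\delta)=O(\delta^{q/(3+q)})$ as $\delta\to0$. If the rule is also local, then*

$$R(\delta)=O(\delta^{q/(2+q)}).$$

*Proof.* We choose $b=b(\delta)$ below, with $b\to0$ and $\delta/b\to0$. Put $\varepsilon^2=K\delta^2/b=o(b)$, where $K$ will depend only on $m$.

Let $\hat x$ be the positive unit vector with squared entries $(1-m\varepsilon^2,\varepsilon^2,\dots,\varepsilon^2)$, and let $s$ be the shift assigned to $(A_0,\hat x)$. For this step, $t'\ge t|s|/(|s|+1)$. The hypothesis therefore gives $s=O(\varepsilon^{1+q})$.

We now construct a second problem with the same $m$ moments. Consider the probability distribution with masses $(1,b,b)/(1+2b)$ at the points $(-\delta,0,\delta/b)$. Its moments satisfy $\pi_1=0$ and $|\pi_p|\le2\delta^2/b$ for $p\ge2$. Solve

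$$\sum_{l=1}^m\eta_l\,(y_l^p-\pi_p)=-(1-m\varepsilon^2)\pi_p\qquad(1\le p\le m).\tag{3.15}$$

The matrix of this system tends to the invertible matrix $(y_l^p)$. For a suitable $K$ and all small $\delta$, the solution thus satisfies $|\eta_l|\le\varepsilon^2$. Put $c_l=\varepsilon^2+\eta_l\ge0$ and $P=1-\sum_lc_l$. Define

$$A=\operatorname{diag}(-\delta,\ 0,\ \delta/b,\ y_1,\dots,y_m),$$

and let $x$ be a real vector with squared entries $P(1,b,b)/(1+2b)$, followed by $c_1,\dots,c_m$. By (3.15), the pairs $(A,x)$ and $(A_0,\hat x)$ have the same first $m$ moments. The rule therefore assigns them the same shift $s$.

For small $\delta$, each of the first two eigenvalues of $A$ satisfies (1.3) as a target. Moreover,

$$\tan\theta(x,v_1)=O(b^{1/2}),\qquad\tan\theta(x,v_2)=O(b^{-1/2}).$$

Put $\omega=\delta^qb^{-1-q/2}$, and suppose that $\omega\le1$. Then $|s|=O(\omega\sqrt b\,\delta)=o(\delta)$. Applying (2.1) and (2.3) relative to $v_2$ gives

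$$\tan\theta(x',v_2)=O(\omega),\qquad\rho'=O(\omega\delta),$$

with constants independent of $b$.

First take $b=\delta^{2q/(3+q)}$, so that $\omega=\sqrt b$. The orbit passes within an angle $O(\sqrt b)$ of both $v_1$ and $v_2$, and it cannot converge to both. Since either $x$ or $x'$ may serve as an initial vector, we get $R(\delta)=O(\sqrt b)$.

If the rule is local, take $\omega$ to be a small constant, so that $b=(\delta^q/\omega)^{2/(2+q)}$. By Lemma 2.3, the orbit converges to $v_2$. Again $R(\delta)=O(\sqrt b)$. ∎

For $q\ge1/2$, Corollary 3.4 shows that PRQI attains the second bound. For $0<q<1/2$ it does not, but the fourth moment is enough to remove the loss caused by cascades. Define

$$s=\mu-i\gamma,\qquad\gamma=\rho\,(\rho/\ell)^q,\qquad\ell=\|(A-\mu I)r\|/\rho.\tag{3.16}$$

This costs one extra product with $A$. The resulting iterates are unchanged by translations and positive scalings of $A$.

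**Theorem 3.7.** *For $0<q\le1$, the rule (3.16) is a local moment rule of order $2+q$ at every simple eigenpair. Its radius satisfies $R(\delta)\asymp\delta^{q/(2+q)}$ as $\delta\to0$.*

*Proof.* By invariance, we may assume (1.3) and $\lambda_1=0$. From $\rho^2=x^*(A-\mu I)r$ we obtain $\rho\le\ell\le2$. Hence $\frac12\rho^{1+q}\le\gamma\le\rho$, and the rule is local. If $|\mu|\le\delta/2$, then

$$\|(A-\mu I)r\|^2\ge(\delta/2)^2(\rho^2-\mu^2)\ge(\delta/2)^2(1-t^2)\rho^2.$$

Thus $\ell$ is bounded below near $v_1$, and the order is $2+q$. Theorem 3.6 gives the upper bound on $R$. For $q=1$, Theorem 3.2 gives the lower bound.

Let $q<1$, and consider a failing orbit with $B_0=16T_0\le\tau$. We use the notation of Lemma 3.1 and its proof, and first show that

$$\ell_{k_{j+1}}^2\le C\rho_{k_j}^2/B_j\qquad(1\le j<J).\tag{3.17}$$

Put $k=k_j$, and classify the eigenvalues using $s_k$. After step $k$, the middle eigenvalues contribute at least $B_j|s_k|^2/16$ to $\|Ae\|^2$, by (3.7). By (2.1) and (2.2), the outer eigenvalues contribute at most $\frac94(1+\tau)^2|s_k|^2\rho_k^2\le3|s_k|^2\rho_k^2$ to $\|A^2e\|^2$.

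The steps $l$ with $k<l<k_{j+1}$ multiply the weight of a middle or outer eigenvalue $\lambda$ by

$$\prod_l|s_l/\lambda|^2\cdot\prod_l|1-s_l/\lambda|^{-2}.$$

By (3.5), $\sum_l|s_l/\lambda|\le1/7$, so the second product lies in $[\frac12,2]$. The first product is non-increasing in $|\lambda|$. Every outer multiplier is therefore at most four times every middle multiplier. At index $k_{j+1}$, it follows that

$$\|A^2e\|^2\le\big(9|s_k|^2+192\rho_k^2/B_j\big)\|Ae\|^2.$$

Here $|s_k|^2\le2\rho_k^2$, $B_j\le1$ and $\|Ae\|\le2\rho_{k_{j+1}}$. Also $\mu^2\le\|Ax\|^2\le\|A^2x\|$, so $\|(A-\mu I)^2x\|\le4\|A^2x\|\le4\|A^2e\|$. This proves (3.17).

By (3.3) and (3.16),

$$B_j\le B_0B_{j-1}\,(\ell_{k_j}/\rho_{k_j})^{2q}.\tag{3.18}$$

Set $P_j=B_{j-1}^{1+q}\ell_{k_j}^{2q}$. Then (3.17) and (3.18) give

$$P_{j+1}\le CB_j\rho_{k_j}^{2q}\le CB_0B_{j-1}^{-q}P_j\le CB_0^{1-q}P_j.$$

If $B_0$ is below a constant depending on $q$, we conclude that $P_J\le P_1\le4B_0^{1+q}$. By (3.3), we also have $\rho_{k_J}^2\ge\delta^2/(4B_{J-1})$. Inserting this into (3.18) yields

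$$\tau<B_J\le4B_0P_J\,\delta^{-2q}\le16B_0^{2+q}\delta^{-2q}.$$

Every failure therefore has $T_0\ge c\,\delta^{2q/(2+q)}$, with $c>0$ depending only on $q$. ∎

## 4 Examples

We close with three explicit cases. The first shows that the assumption $q>0$ in Theorems 3.3 and 3.6 is needed for the radius to shrink with the gap.

**Example 1.** Take $\gamma_k=\rho_k$. For this shift, the $3\times3$ experiments in [5] show basins that change little as the gap closes. Indeed, every initial angle below $35.2^\circ$ leads to the target in every dimension, although an angle below $42.8^\circ$ can fail.

**Proposition 4.1.** *For PRQI with $q=0$ and $0<\delta\le1/4$, we have $\sqrt{1/2}\le R(\delta)\le\sqrt{6/7}$.*

*Proof.* Let $\lambda_1=0$. While $\rho>0$, put $z_j=(\lambda_j-\mu)/\rho$ and $\sigma=\mu^2/\rho^2$. Summing over $j\ge2$, we have $\sum w_jz_j=\mu/\rho$ and $\sum w_j(1+z_j^2)\le1+2T$. By the Cauchy–Schwarz inequality, $\sum w_jz_j^2/(1+z_j^2)\ge\sigma/(1+2T)$. Hence

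$$T'=(1+\sigma)\sum_{j\ge2}\frac{w_j}{1+z_j^2}\le T-\sigma\Big(\frac1{1+2T}-T\Big).$$

If $T_0<1/2$, then $T_k$ is non-increasing and $\sum_k\sigma_k<\infty$. Unless the target is reached in finitely many steps, it follows that $\mu_k\to0$. Since $\gamma_k\le1$, the factors in (2.1) are eventually bounded by a constant less than one. Thus $T_k\to0$.

For the upper bound, take $A=\operatorname{diag}(0,\frac14,1)$, and call the two weights $a$ and $b$. For real $\lambda$ we have $|s-\lambda|=\|(A-\lambda I)x\|$, so one step gives

$$a'=\frac{a(a+16b)}{1+9b},\qquad b'=\frac{b(a+16b)}{16+9a}.$$

Start from $a_0=9/14$ and $b_0=3/14$, so that $T_0=6/7$. Then $a_1=513/574>0.893$ and $b_1=171/4270>0.04$. For $a\le1$, the expression for $a'$ increases in both variables. Therefore $a_2>0.893\cdot1.533/1.36>1$. Since $a>1$ implies $a'>a$, the iteration does not converge to the target. ∎

**Example 2.** For $q=1/3$, the recurrence gives $N=2$, $U=5/4$ and $\alpha=5/31$. The matrix in Theorem 3.3 has size four. Its unwanted eigenvalues are of orders $\delta^{13/31}$, $\delta^{23/31}$ and $\delta$, and their initial weights are all of order $\delta^{10/31}$. The first step raises the weight of the second of these to order $\delta^{8/31}$. The next step makes the third dominant. By Theorem 3.7, the rule (3.16) converges from this same initial vector when $\delta$ is small, since $1/7<5/31$.

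**Example 3.** Wilkinson's shift is an eigenvalue nearest to $\mu$ of

$$\begin{pmatrix}\mu&\rho\\\rho&\nu\end{pmatrix},\qquad\nu=r^*Ar/\rho^2,$$

with ties broken in a fixed way. It depends on three moments and satisfies $|s-\mu|\le\rho$. For the matrix $A_0$ in Theorem 3.6, the bound $|v_1^*r|\le\rho\sin\theta$ gives $\nu\ge y_1\cos^2\theta$. Near the first eigenvector we thus have $|s-\mu|\le\rho^2/|\nu-\mu|=O(t^2)$, so the rule is cubic there. By Theorem 3.6, its radius is $O(\delta^{1/3})$. It cannot exceed the radius of cubic PRQI by more than a constant factor.

## 5 Conclusion

Under the normalisation (1.3), the squared residual shift of [5] enlarges the worst-case convergence radius of RQI from order $\delta^{1/2}$ to $(1+o(1))\sqrt3\,(\delta/2)^{1/3}$. No cubic local moment rule improves this exponent. For orders $2+q$ with $0<q\le1$, the optimal exponent is $\alpha(q)$ among residual rules and $q/(2+q)$ among local moment rules. Order two is the highest at which a moment rule can have a gap-independent radius, and PRQI with $q=0$ has such a radius.

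Two questions remain open. We have not found the exact radius for $q=0$ within the interval of Proposition 4.1. For moment rules that are not local, we have only located the optimal exponent between $q/(3+q)$ and $q/(2+q)$.
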